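# The Price of a Wrong Switch: Tight Bounds for the Refinement of Rule Strengths

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Valtorta showed that the rule strengths of a MIN/MAX inference tree can be fitted to test cases in polynomial time if an expert correctly predicts the winning input of every box in every test. For an expert who errs, he proposed trying the settings of these "switches" in order of their distance from the prediction. With N switches, k of them wrong, this takes on the order of N^k trials.

We determine how far this can be improved, assuming throughout that boxes have two inputs. In a tree of depth d, strengths that satisfy all tests can be found in O(d^k N) operations. Under the Strong Exponential Time Hypothesis (SETH), d^k cannot be replaced by d^((1−ε)k), even for complete trees and arbitrarily good estimates. Under the Exponential Time Hypothesis (ETH), a complete tree with n leaves tolerates Θ(log n/log log n) wrong switches in polynomial time, and no more.

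In any tree, all but k tests can be satisfied in polynomial time, while satisfying all but (1−ε)k is NP-Hard. For acyclic graphs with internal attenuators, SETH excludes even the factor N^((1−ε)k).

## 1. INTRODUCTION

### The problem in practice

A knowledge engineer has a rule base, an expert's estimates of its rule strengths, and some solved cases. The strengths must be adjusted until the cases come out right. Valtorta [1987] proved that this is NP-Hard for MIN/MAX trees, however accurate the estimates are (his Theorem 9.4).

He also found a way to use the estimates. They predict, for each case, the weakest premise of each rule and the strongest rule for each hypothesis. If all these predictions are correct, refinement reduces to linear inequalities (his Theorem 9.6). Otherwise, he suggests changing one prediction, then more, until the inequalities have a solution. His chapter 9 leaves the reduction of this search to further research. We ask how much each wrong prediction must cost.

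### Earlier work

Valtorta and Loveland [1992] extended the hardness results to belief networks. Eppstein [2003] tunes game evaluation functions by linear programming, given extra information about the search. We know of no earlier bound in terms of the number of wrong predictions, other than the one given by enumeration.

Several of our tools are borrowed. Bounding a minimax value by fixing one player's choices is the solution-tree idea [Stockman, 1979]. Our branching is the usual search of a Hamming ball for a satisfying assignment [Dantsin et al., 2002]. The new observation is that the clauses involved have width d. Accepting any solution when a nearby one exists is the permissive local search of Marx and Schlotter [2011]. Szeider [2011] studies local search for satisfiability, and Lokshtanov et al. [2018] prove lower bounds of the form 2^(Ω(k log k)). Grouping variables to exploit SETH follows Pătraşcu and Williams [2010].

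The difficulty particular to our problem is that changing one strength may alter winners in many tests, and every altered winner counts. A tight reduction must make almost every wrong switch carry nearly log d bits of information.

### Summary of results

Suppose that some solution has at most k wrong switches. Let ε > 0 be any constant, and ignore polynomial factors in running times.

(R1) In a tree of depth d, a solution can be found in time d^k (Theorem 3.2). Under SETH it cannot be found in time d^((1−ε)k) (Theorem 5.2).

(R2) For complete alternating trees with n leaves, polynomial time suffices when k = O(log n/log log n). Under ETH it does not suffice for any faster-growing bound on k (Corollary 5.3).

(R3) In a tree, strengths that fail at most k tests can be found in polynomial time (Theorem 3.3). Failing at most (1−ε)k tests is NP-Hard (Theorem 6.1).

(R4) In acyclic graphs with N switches, SETH excludes time N^((1−ε)k), even at depth O(log² N) (Theorem 7.1).

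The lower bounds hold even if the predictions come from estimates within η of the promised solution, for any fixed η > 0.

### Organization of the paper

Section 2 defines the problem and section 3 gives the algorithms. Section 4 provides a device for building instances, which is used in sections 5 and 6. Section 7 treats graphs.

## 2. MODELING

An *inference tree* has n leaves and two-input MIN and MAX boxes. Its depth d is the largest number of boxes on a path. We assume d ≥ 2. Leaf u has a strength a_u in [0,1], which multiplies its input. Internal strengths can be moved to the leaves [Valtorta, 1987, chapter 4]. The *complete alternating tree* of depth 2h has 2^(2h) leaves, a MAX box at the root, and levels of alternating type.

There are j *tests*. Test t consists of rational inputs x_tu and a rational output y_t, all in [0,1]. A *solution* is a strength vector that produces the right output in every test. We allow repeated tests. Copies can be made distinct by scaling their inputs and output by a common factor.

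**Definition 2.1** A *switch* is a pair (test, box), and N is the number of switches. A *switch setting* names one input of the box for each switch. A switch is *wrong* for a strength vector if the named input differs from the output of the box under those strengths.

**Problem name.** Refinement with Wrong Switches (RWS).

**Problem instance.** A tree, tests, a switch setting σ, and an integer k.

**Question.** Find a solution, given that some solution has at most k wrong switches.

The solution returned need not be the one closest to σ. We write |I| for the length of an instance. By running an algorithm for RWS with a clock and checking its answer, one can distinguish instances that keep the promise from instances with no solution at all. Our lower bounds for RWS apply to this easier task.

A q-CNF formula has at most q literals per clause and no empty or repeated clauses. Let M be its number of variables. ETH states that, for some δ > 0, 3-SAT has no O(2^(δM)) algorithm. SETH states that, for every δ > 0, there is a q for which q-SAT has no O(2^((1−δ)M)) algorithm [Impagliazzo and Paturi, 2001].

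## 3. TWO ALGORITHMS

### Demands and clashes

**Definition 3.1** Fix a switch setting. Test t makes the *lower demand* a_u x_tu ≥ y_t if, in t, every MAX box on the path from the root to u names the input leading to u. It makes the *upper demand* a_u x_tu ≤ y_t if every MIN box on that path does so.

**Lemma 3.1**

(a) Strengths that meet all demands of a test satisfy it.

(b) If a solution violates the lower demand of t at u, then some MAX switch of t on the path to u is wrong for it. The same holds for upper demands and MIN switches.

**Proof** (a) Descend from the root, following the named input at MAX boxes and both inputs at MIN boxes. All leaves reached have value at least y_t. By induction, so do all boxes reached. The dual argument bounds the output from above.

(b) If none of these switches is wrong, values never decrease on the way from the root to u. The root has value y_t, so the demand is met. Upper demands are dual.

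(End of proof)

A lower demand confines a_u to an interval [c,1] or to the empty set. An upper demand confines it to an interval [0,c].

A *clash* is either an unsatisfiable lower demand, or a lower and an upper demand at one leaf whose intervals are disjoint. Demands without a clash can all be met: give each leaf the largest left endpoint of its intervals, or 0 if it has none.

The *suspects* of a clash are the switches listed in Lemma 3.1(b) for its demands. Each box on the path contributes at most one suspect, so there are at most d.

### Satisfying all tests

**Algorithm 3.1** Search(σ, k).

1. Compute the demands of σ. If there is no clash, output strengths that meet them and halt.
2. If k = 0, return.
3. Choose a clash. For each of its suspects, call Search(σ′, k−1), where σ′ is σ with that suspect reversed.

(End of algorithm)

**Theorem 3.2** Algorithm 3.1 solves RWS in O(d^k N) arithmetic operations.

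**Proof** Any output is a solution, by Lemma 3.1(a). Let a* be a solution with at most k wrong switches. It violates a demand of every clash, so every clash has a suspect that is wrong for a*. Reversing that suspect removes one wrong switch. Hence some branch reaches a setting without clashes within k reversals. There are at most 2d^k calls, and each takes O(nj) = O(N) operations.

(End of proof)

**Example 3.1** Take one MAX box, the tests ((1, .8), .6) and ((1, .4), .5), and the estimates (.5, .5). The first input is predicted to win both tests. The demands a₁ ≥ .6 and a₁ ≤ .5 clash, and the only suspect is the switch of the first test. Reversing it gives the solution (.5, .75).

(End of example)

### Satisfying most tests

**Theorem 3.3** If some solution has at most k wrong switches, strengths that fail at most k tests can be found in polynomial time.

**Proof** Divide the demands of each test into a lower half and an upper half. Discard every half that contains an unsatisfiable demand. Join two remaining halves if they contain clashing demands. This graph is bipartite, so a minimum vertex cover can be found in polynomial time. Discard that cover too, and meet the remaining demands. Every test that keeps both halves is satisfied.

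Let a* be the promised solution. Call a lower half *spoiled* if its test has a wrong MAX switch for a*, and an upper half spoiled if its test has a wrong MIN switch. At most k halves are spoiled, and a* meets the demands of all the others. Thus the halves discarded first are spoiled, and the remaining spoiled halves form a vertex cover. At most k halves are discarded in all.

(End of proof)

## 4. PARTIAL TESTS

It is convenient to work with logarithms of strengths, and with tests that mention only some leaves.

**Definition 4.1** A *displacement* of a tree T₀ assigns each leaf u a number α(u) in [−∞, ∞). A *partial test* is a nonempty set S of leaves, with an integer *offset* c_u for each u in S.

To evaluate it, delete the subtrees containing no leaf of S, bypass the boxes left with one input, and give u the value α(u) + c_u. The partial test *holds* if the result is 0.

We use only partial tests that have no ties under the zero displacement. The *cost* of α is the number of pairs (partial test, surviving box) at which the winner under the zero displacement does not win under α.

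A *host* for T₀ is either of the following trees.

- The *small host* replaces each leaf u by MIN(u, u′), where u′ is a new leaf.
- A *complete host* is the complete alternating tree of depth 2h, where h exceeds the depth of T₀. Two consecutive levels simulate one box of T₀, by branching at the level of the required type and going left at the other. On reaching a leaf of T₀, go left to the bottom.

Leaves of the host that do not come from T₀ are *spare*. In both hosts, every leaf of T₀ shares a MIN box with a spare leaf.

**Lemma 4.1** Fix a rational η in (0,1]. Let integers k and R ≥ 1, a host with n leaves, and a list of partial tests with offsets in [−R,R] be given. In time polynomial in n, R, k, and the length of the list, one can construct tests on the host with the following properties. The switch setting is that of the estimates a_u = 1/2.

(a) If an integer displacement in [−R,R] makes all partial tests hold at cost at most k, there is a solution within η of the estimates with at most k wrong switches.

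(b) If some strengths fail f ≤ k tests, then some displacement fails f partial tests.

**Proof** Number the leaves 1, …, n. Put ρ = 1 + η/(2R) and L = 4Rn + 1. A displacement α stands for the strengths a_u = ρ^(α(u))/2. An offset c stands for the input ρ^(c−L), and offset −∞ stands for input 0. Every test has output y = ρ^(−L)/2.

Leaf u then has value yρ^(α(u)+c), so we may reason with exponents. Since ρ^R ≤ 1 + η, displacements in [−R,R] give legal strengths within η of 1/2.

*Completed tests.* Extend each partial test as follows. Consider each maximal subtree of the host containing no leaf of S. If its parent is a MAX box, give its leaves offset −∞. If its parent is a MIN box, give each of its leaves u offset 4Ru + 1.

*Guard tests.* For each leaf v, choose one input of each MAX box so that v is reached by descending along the chosen inputs and along both inputs of MIN boxes. The set K of leaves reached contains a spare leaf z. Give z offset 0, every other u in K offset 4Ru, and all remaining leaves offset −∞. The output is the minimum over K. Include k + 1 copies of this test.

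(a) Give the spare leaves displacement 0. The finite values of leaves other than z in a guard test, and of leaves outside S in a completed test, are at least 3R. They are strictly ordered by leaf number, both before and after the displacement. Leaves in S have values at most 2R.

All tests therefore hold, and winners change only at surviving boxes of the partial tests. Ties between two values −∞ persist and are never wrong.

(b) Every guard test holds, since it has k + 1 copies. Hence α(u) + 4Ru ≥ 0 for every u. In a completed test, each added subtree thus supplies either −∞ to a MAX box or a positive value to a MIN box. Neither changes the sign of the other input. So a completed test holds exactly when its partial test does.

(End of proof)

From now on partial tests are written as equations, in which the name of a leaf stands for its displacement.

## 5. EXACT REFINEMENT IN TREES

### The reduction

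The construction has two parts. A *selector* chooses a truth assignment, spending one wrong switch on each choice among D alternatives. A *checker* verifies the assignment at a cost that does not depend on the number of clauses.

**Lemma 5.1** Let φ be a q-CNF formula with at most Grb variables, where G, r, b are positive integers. Put

D = 2^b,  Q = (2GD^r)^q,  λ = ⌈log₂ Q⌉,  k = Gr + 3·2^G.

In time polynomial in Q and the length of φ, one can construct a tree T₀ and O(Q) partial tests such that:

- T₀ has O(Q) leaves and depth at most 2D + 2λ + 3;
- all offsets have absolute value at most R = 2Q + 1;
- if φ is satisfiable, an integer displacement in [−R,R] makes all partial tests hold at cost at most k;
- if φ is unsatisfiable, no displacement makes them all hold.

**Proof** Add unused variables, and divide the variables into G groups of rb each.

A *word* is a group index followed by at most r symbols from {1, …, D}. Its length is the number of these symbols. A word of length r is a *value*, and encodes an assignment to its group.

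A *tuple* is a sequence of at most q values from strictly increasing groups. The empty tuple is allowed. A tuple is *bad* if it makes all literals of some clause false. We write AB for the tuple A extended by the value B, whenever this is a tuple. There are at most Q words and at most Q tuples.

*The selector.* There is a leaf u_v for each word v. Put χ_ℓ = (−1)^(r−ℓ). Step ℓ has type MAX if χ_ℓ = 1, and type MIN otherwise.

Give each word an address, that is, a sequence of left and right turns, in the complete alternating tree of depth 2D. Words of length 0 get the leftmost address. If v has length ℓ−1, the address of vi is that of v with one turn reversed: the turn at the i-th box having the type of step ℓ.

At each address used, attach a balanced tree of MAX boxes holding the leaves with that address. Delete the unused parts and bypass one-input boxes. This tree can be built directly from the list of addresses, and its depth is at most 2D + λ.

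The restriction of the selector to u_v, u_v1, …, u_vD is a path of D boxes, all of the type of step ℓ. The leaf u_v is at the bottom of the path, and each box has one u_vi as its other input.

*The checker.* Each nonempty tuple C has a *cell* MIN(s_C, MIN(p_C, w_C)) with three new leaves. For each extendable tuple A, join the cells AB by a balanced tree of MIN boxes. Join the resulting blocks by a balanced tree of MAX boxes. The depth is at most 2λ + 2.

Let T₀ be the MIN of the selector and the checker.

*The partial tests.*

(1) For each word v of length 0:

  u_v − χ₀ = 0.

(2) For each word v of length ℓ−1 < r, where op is the type of step ℓ:

  op( u_v, u_v1 − χ_ℓ(ℓ+1), …, u_vD − χ_ℓ(ℓ+1) ) = 0.

(3) For each value B, number the tuples A that B extends by ν(A) = 0, 1, …, and require

  min( u_B, max_A min( p_AB + 2Q − ν(A), w_AB + 2Q + 1 − ν(A) ) ) = 0.

(4) For each extendable tuple A, number the values B that extend it by μ(B) = 0, 1, …, and require

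  max( w_A, min_B min( s_AB − 2Q + μ(B), p_AB + Q ) ) = 0.

The term w_A is omitted when A is empty.

(5) For each bad tuple C:

  w_C = 0.

These expressions are restrictions of T₀. For (4), note that w_A lies in a different block from the cells AB. All numbers ν and μ are less than Q, and there are no ties under the zero displacement.

*If all partial tests hold, φ is satisfiable.* The output of a partial test is the value of one of its leaves. So if u_v ≠ 0 in (2), then some u_vi equals χ_ℓ(ℓ+1), which is also nonzero. Starting from (1), we obtain in each group a value B with u_B = r + 1. Choose one such value per group.

We claim that w_C < 0 for every nonempty tuple C = AB of chosen values. By induction, A is empty or w_A < 0. Test (4) then gives p_C ≥ −Q, so p_C + 2Q − ν(A) > 0. Since u_B > 0, every inner minimum in test (3) for B is at most 0. Hence w_C + 2Q + 1 − ν(A) ≤ 0, which proves the claim.

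By (5), no tuple of chosen values is bad. Each clause involves at most q groups, so the chosen values satisfy φ.

*If φ is satisfiable, cost k suffices.* Choose the G values of a satisfying assignment. Call a tuple chosen if all its values are chosen; this includes the empty tuple. Set

- u_v = χ_ℓ(ℓ+1), if v is a prefix of length ℓ of a chosen value;
- s_AB = 2Q, if A is chosen;
- p_AB = −2Q, if B is chosen and A is not;
- w_AB = −2Q − 1, if both A and B are chosen.

All other displacements are 0. Tests (1) and (5) hold and have no boxes.

In test (2), nothing moves unless v is a prefix of a chosen value, and the test holds when nothing moves. Suppose v is such a prefix and the type is MAX; the MIN case is symmetric. The value of u_v falls from 0 to −ℓ. One side input rises to 0, and the others stay at −ℓ−1. The output is 0, and the winner changes only at the box where the raised input enters. Tests (2) therefore cost Gr in all.

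In test (3) for an unchosen B, nothing moves and the output is 0. For a chosen B, every inner minimum falls from 2Q − ν(A) to −ν(A). So no MAX box changes its winner, and the output is 0. The winner changes at the root and in each cell with A chosen. Tests (3) cost at most G + 2^G.

In test (4), the leaves s_AB hide the movements of the leaves p_AB. If A is unchosen, then w_A = 0, each s-term is less than −Q, and each p-term is at least −Q. No winner changes, and the output is 0.

If A is chosen, the p-terms stay at Q and every s-term rises by 2Q, to μ(B) < Q. The output is 0, and the winner changes only at the box where w_A enters, if there is one. Tests (4) cost at most 2^G.

The total cost is at most Gr + G + 2·2^G ≤ k.

(End of proof)

### The lower bounds

**Theorem 5.2** Assume SETH, and fix 0 < ε < 1, c ≥ 1, and η > 0.

(a) RWS on complete alternating trees cannot be solved in time O(d^((1−ε)k) |I|^c).

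(b) RWS on arbitrary trees cannot be solved in time f(k) d^((1−ε)k) |I|^c, for any function f.

Both statements hold when σ comes from estimates within η of a solution with at most k wrong switches.

**Proof** Fix q, and let φ have M variables. Let G be a large constant and let M grow. Lemmas 5.1 and 4.1 give an instance that keeps the promise if φ is satisfiable, and has no solution otherwise. The constants hidden in O(qM/G) below are absolute.

(a) Take b = ⌊log₂(M/G)⌋ and r = ⌈M/(Gb)⌉. Then M/(2G) < D ≤ M/G and λ = O(qM/G). Use the complete host with h = 2D + 2λ + 4.

Its depth d lies between M/G and O(qM/G). The size of the instance and the time to build it are 2^(O(qM/G)). Moreover

k = (1 + o(1)) M/log₂ M  and  log₂ d = (1 + o(1)) log₂ M,

so d^k = 2^((1+o(1))M). For G large enough in terms of c, q, and ε, the supposed algorithm decides φ in time O(2^((1−ε/2)M)). This holds for every q, contradicting SETH.

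(b) Fix r so that 3·2^G ≤ εGr/2. Take b = ⌈M/(Gr)⌉ and use the small host. Now k is a constant, at most (1 + ε/2)Gr, and d = O(2^(M/(Gr))). Hence

f(k) d^((1−ε)k) = O(2^((1−ε/2)M)).

The size and construction time are again 2^(O(qM/G)). For large G, the formula is decided in time O(2^((1−ε/4)M)).

(End of proof)

**Corollary 5.3** Restrict RWS to complete alternating trees with n leaves and k ≤ κ(n). If κ(n) = O(log n/log log n), the problem is solvable in polynomial time. If κ(n) = ω(log n/log log n), it is not, unless ETH fails.

**Proof** Here d = log₂ n, so the first statement follows from Theorem 3.2.

For the second, use the instances of Theorem 5.2(a) with q = 3. For fixed G we have log n = Θ(M). Thus k = O(log n/log log n), and k ≤ κ(n) for large M. A polynomial algorithm would decide 3-SAT in time 2^(O(M/G)) for every G.

(End of proof)

## 6. APPROXIMATIONS

Theorem 3.3 gives up one test for each wrong switch. We show that this rate is the best possible.

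We use the hardness of Label Cover [Arora et al., 1998; Raz, 1998]. An instance is a bipartite graph with edge set E and no isolated vertices. Each edge has a nonempty set of allowed pairs of labels from {1, …, m}. For every δ > 0 there is an m for which it is NP-Hard to distinguish two cases: some labeling of the vertices satisfies all edges, or no labeling satisfies more than δ|E| edges.

**Theorem 6.1** Fix 0 < ε < 1 and η > 0. Given a complete alternating tree, tests, estimates with their switch setting, and k, it is NP-Hard to distinguish these cases:

- some solution within η of the estimates has at most k wrong switches;
- every strength vector fails more than (1−ε)k tests.

**Proof** Put K = ⌈10/ε⌉, Λ = K(K+10), and δ = 1/(KΛ²). Take a Label Cover instance for this δ, and put H = m²|E| + 1 and k = (K+8)|E|.

*The tree.* Number the allowed pairs of each edge i = 1, 2, …. Pair i has a subtree with four new leaves,

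O_i = MIN( MAX(z, g), MAX(z′, g′) ).

The leaves z and z′ are *copies* of the two vertex labels in the pair, and g and g′ are their *shields*. Join the subtrees of an edge as MAX(… MAX(MAX(O₁, O₂), O₃) …). Join the edges by a balanced MAX tree X.

Each vertex v has a subtree MAX(W_v, MIN(S_v, p_v)). Here p_v is a leaf, and W_v and S_v are balanced MAX trees with leaves w_vb and s_vb, respectively, one for each label b. Join the vertices by a balanced MAX tree Y.

Let T₀ = MIN(X, Y). Its depth is O(log |E| + m²), so it has a complete host of polynomial size.

*The partial tests.* For each edge, include K copies of

(6) max_i min( z_i − H − i − 1, z′_i − H − i ) = 0.

For each vertex label (v,b) that has copies, number its copies z_ν and their shields g_ν by ν = 0, 1, …, so that ν < H. Include deg(v) copies of each of

(7) min( max_ν max( z_ν − H, g_ν − ν ), max( w_vb + H, p_v − b ) ) = 0,

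(8) max( w_vb, min( s_vb − H, p_v − b ) ) = 0.

There are no ties under the zero displacement. Apply Lemma 4.1 with R = 2H.

*Suppose a labeling satisfies all edges.* For each edge, raise both copies in the pair i that it uses by H + i + 1. For each vertex v with label b, set p_v = b, w_vb = −H − 1, and s_vb = H + 1. Raise all shields of (v,b) by 2H.

Test (6) holds at cost at most 1, because only the box where O_i enters can change its winner.

For a label that is not used, only p_v moves in (7) and (8). Since |p_v − b| < H, both tests hold at no cost.

For a label that is used, the shields keep their order and still beat the copies, since 2H − ν > H ≥ i + 1. Tests (7) and (8) hold at cost 2 each.

The total cost is at most K|E| + 4 Σ_v deg(v) = k.

*Suppose no labeling satisfies more than δ|E| edges.* Consider a displacement that fails at most k partial tests. Call a vertex label *lit* if one of its copies has displacement greater than H. Let ℓ_v be the number of lit labels of v.

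If (v,b) is lit and (7) holds, then w_vb ≤ −H and p_v ≤ b. If (8) also holds, then p_v = b. So all lit labels of v, except at most one, fail (7) or (8). Therefore

Σ_v deg(v) ℓ_v ≤ k + 2|E| = (K+10)|E|.

It follows that at most |E|/K edges vv′ have ℓ_v + ℓ_v′ > Λ.

An edge whose test (6) holds has an allowed pair of lit labels. Give each vertex a uniformly random lit label, or any label if it has none. An edge whose test holds and for which ℓ_v + ℓ_v′ ≤ Λ is satisfied with probability at least 1/Λ². So there are at most δΛ²|E| = |E|/K such edges.

Thus (6) holds for at most 2|E|/K edges, and at least (K−2)|E| > (1−ε)k partial tests fail. Lemma 4.1(b) transfers this bound to strengths.

(End of proof)

## 7. GRAPHS

Now let the net be an acyclic graph with one output. Lines may fan out, and attenuators sit on designated lines, which may be internal. Other lines are not attenuated. RWS is defined as before. Small depth no longer helps.

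**Theorem 7.1** Assume SETH, and fix 0 < ε < 1, c ≥ 1, and η > 0. RWS on acyclic graphs cannot be solved in time f(k) N^((1−ε)k) |I|^c, for any f. This holds at depth O(log² N), with σ given by estimates within η of the promised solution.

**Proof** Fix q and a large k. Let φ be a q-CNF formula with M variables and m clauses, so that m is polynomial in M. Split the variables evenly into k groups. Let U be the set of pairs (group, assignment to that group), and put Z = |U| + 1.

*A system of conditions.* For each i in U, introduce variables α_i and β_i, with

α_i + β_i = 0,  max(α_i − Z, β_i) ≥ 0,  min(α_i + 1, 0) ≥ 0.

These force −1 ≤ α_i ≤ 0 or α_i ≥ Z.

Consider k + m subsets S of U: the members of each group, and, for each clause, the members that satisfy it. Fix a complete binary tree of even height with O(|U|) leaves, which include U.

For each S, introduce a variable at every internal node, and require that it and the terms of its two children sum to 0. An internal child contributes its variable. A leaf i contributes α_i if i is in S, and nothing otherwise. The root variable γ_S then equals the sum of α_i over S.

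For a group, require γ_S − Z = 0. For a clause, introduce a variable ζ_S and require

γ_S + ζ_S − Z = 0,  max(ζ_S − 1, 0) ≤ 0.

In any solution, each group has exactly one i with α_i ≥ Z, and each clause set contains such an i. So φ is satisfiable.

Conversely, a satisfying assignment gives an *intended* solution, with α_i = Z for its k members of U and α_i = 0 otherwise. In it all variables lie in [−kZ, kZ], and every left side above is exactly 0.

Write each equality as two inequalities. Each left side is a *term*, or the max or min of two terms with no common variable. A term is a constant plus at most three variables.

Order the variables in a term as left child, right child, parent; α_i before β_i; and γ_S before ζ_S. These orders form an acyclic graph whose paths have length O(log |U|).

Each variable occurs in O(m+k) inequalities. Greedy coloring therefore divides the inequalities into O(m+k) *classes*, each consisting of inequalities of the same direction with no common variables. Put each of the O(m+k) inequalities whose left side is nonzero at the origin in a class of its own.

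*The net.* Take η rational and at most 1, and put ρ = 1 + η/(2kZ). A variable ξ becomes an attenuator of strength ρ^ξ/2, with estimate 1/2.

Each term has a source input and a gate input. The source is routed through the attenuators of the term in order. After each attenuator it passes through a MIN box with the gate input. The lines entering one attenuator are merged by a balanced MAX tree. Each two-term left side has one more box, of its own type.

Let F_e be the line carrying the left side of inequality e. With new inputs g₀, g_e, g′_e and balanced trees, the output is

max( max_e min(F_e, g_e), min( g₀, min_e max(F_e, g′_e) ) ).

*The tests.* There is one test for each class, with output y = 1/32. A term of the class with ℓ variables and constant θ gets gate 1 and source 2^ℓ yρ^θ, which is less than 1. All other sources and gates are 0. A term of the class with value τ then carries yρ^τ.

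For a class of direction ≤, set g_e = 1 exactly on the class, g₀ = 0, and all g′_e = 1. The output is the maximum of F_e over the class. For a class of direction ≥, set all g_e = 0, g₀ = 1, and g′_e = 0 on the class and 1 elsewhere. The output is the minimum over the class.

Strengths that satisfy the tests thus satisfy all the conditions. None of them is 0, because every variable occurs in an equality. The intended solution satisfies the tests.

*Wrong switches.* In a given test, each line carries 0 under both the estimates and the intended solution, or 1 under both, or a value strictly between under both. A winner can change only at a box with two inputs of the third kind.

If such a box compares inequalities of one class, both inputs equal y under both strength vectors, so its switch is not wrong. The remaining such boxes belong to two-term left sides, and each has such inputs in only one test. Among them, the winner changes only in max(α_i − Z, β_i), for the k chosen members i. There are exactly k wrong switches.

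Finally, N = 2^(M/k) poly(M), the size and construction time are polynomial in N, and the depth is O(log² N). The supposed algorithm decides φ in time 2^((1−ε+O(c/k))M) poly(M). For large k this contradicts SETH.

(End of proof)

## 8. CONCLUSION

### Assessment of results

Predicted winners remain useful when some of them are wrong. In a tree, each mistake can be paid for with a factor d in running time, or with one failed test. Neither price depends on the number of tests. The first is optimal under SETH, up to a factor 1−ε in the exponent. The second is optimal up to a factor 1−ε, unless P = NP.

In graphs with shared internal attenuators, SETH rules out any constant-factor saving in the exponent of the N^k settings that Valtorta's search would visit.

### Open problems

Algorithm 3.1 need not return the solution with the fewest wrong switches. Theorem 5.2 applies to finding that solution too, but we have no matching algorithm. Our lower bounds also place the expert's mistakes adversarially. We do not know how many independent random mistakes can be corrected in polynomial time.
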